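# The Limits of Input-Blind Regularization for Direct Data-Driven LQR with Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Bako, and Ozay showed that noise drives the gain of the direct data-driven LQR program to zero, even with a robustness-promoting regularizer of fixed weight. We determine how far this failure extends when the inputs and the noise are i.i.d. Gaussian. We allow any regularizer, convex or not, that sees one input channel only through the Gram matrix of the data. It may use all other data and the true plant. We characterize exactly the deterministic limits that such programs can have. If the LQR gain uses that channel, then at every positive noise level the noise-free solution (gain, Lyapunov matrix, and closed-loop matrix) is not one of them, and the best asymptotic probability of approaching it is exactly $1/2$. We also obtain sharp noise thresholds for recovering the gain together with its Lyapunov matrix. A scalar plant $(a,b)$ can be stabilized in this way with probability tending to one if and only if $|a|<1+2b^2\sigma_u^2/\sigma_w^2$. Gaussianity cannot be dropped: with Laplace inputs, a plant-independent $\ell_1$ constraint recovers the noise-free solution.

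## I. Introduction

Model-based control fits a model to data and then optimizes a controller. Direct data-driven (DDD) control does both in one program. In the linear quadratic regulator (LQR) program of De Persis and Tesi [2], one decision matrix $Y$ determines a gain $K$, a predicted closed-loop matrix $F$, and a Lyapunov matrix $P$ for $F$. With sufficiently rich noise-free data, all three are correct.

Zeng, Bako, and Ozay [1] proved that arbitrarily small Gaussian noise makes this program return $K=0$ almost surely. They also proved that, with the robustness-promoting (RP) regularizer of [3] at a fixed weight, the gain tends to zero as the trajectory length $T$ grows. Their experiments suggest increasing the weight with $T$, a remedy also mentioned in [6].

This leaves open whether a better weight or a better penalty would repair the program. We study all regularizers that share one feature of the RP penalty: they do not read the recorded inputs. It is enough that one input channel is unread, and we call such regularizers *blind*. If they may also use the Gram matrix of the data, and hence least-squares estimates of the plant and the noise level, we call them *weakly blind*. For i.i.d. Gaussian inputs and noise, we prove the following.

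1. For every plant, every $T$, and every blind regularizer, the error in $F$ is smaller than an explicit multiple of the gain on the unread channel with probability at most $1/2$ (Theorem 1).
2. One quadratic inequality decides whether a triple $(P,K,F)$ is the limit of some weakly blind program. A second decides this for convex regularizers (Theorem 2). The noise-free solution violates both whenever the LQR gain uses the unread channel (Corollary 1).
3. If $F$ is allowed to be wrong, recovering $(P,K)$ has an exact noise threshold (Theorem 3). So does stabilization of scalar plants (Theorem 4). For regularizers that read only the states, the gain alone is inconsistent on an open set of fully actuated plants in every dimension (Theorem 5).

The constructions for Theorems 2 and 3 use the true plant. They establish sharpness and are not design methods. They also show that no impossibility theorem for the gain alone can cover all plants in so large a class (Section VI-B). Finally, Theorem 6 shows that the obstruction disappears when the inputs are Laplace instead of Gaussian.

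The closest earlier results are those of [1], which concern two specific programs. In predictive control, the bias of the two-norm regularizer is discussed in [8]. Klädtke and Schulze Darup describe its optimistic predictions in [9] and study the one-norm in [10]. The lower bounds in [6], [7] apply to general estimators and quantify finite-data error, whereas our obstruction persists with unlimited data. The projection regularizer of [4] and the covariance parameterization of [11], [12] reproduce model-based certainty equivalence, which is consistent under standard assumptions [5]. These methods use the row space of the recorded inputs. Corollary 1 shows that some such use of the inputs is necessary for a penalty on $Y$ to recover the noise-free solution. We know of no earlier lower bound that covers nonconvex or plant-dependent regularizers.

Our proofs borrow two ideas from other fields. Reflecting or resampling one variable while keeping the other data fixed underlies knockoffs and conditional randomization tests [13], [14]. Comparing two optimizers on each other's instances is the monotonicity argument of mechanism design [15].

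Section II collects preliminaries and Section III defines the programs. Sections IV and V state and prove the main results. Section VI gives examples, and Section VII concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of absolute entries. The pseudoinverse of $M$ is $M^\dagger$, and $\underline\sigma(M)=\lambda_{\min}(MM^\top)^{1/2}$. For row vectors and $P\succ0$, let $\langle p,q\rangle_P=pPq^\top$ and $\|p\|_P^2=\langle p,p\rangle_P$. Distances between tuples of matrices use any fixed norm. Convergence in probability is written $\overset{p}{\to}$.

## II. Preliminaries

### A. A probability fact

We use the standard validity property of $p$-values.

**Lemma 1.** Let $V$ be an extended-real random variable and $\pi(v)=\mathbb P(V\ge v)$. Then $\mathbb P(\pi(V)\le\epsilon)\le\epsilon$ for every $\epsilon>0$.

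*Proof.* If nonempty, the set $\{v:\pi(v)\le\epsilon\}$ is an increasing countable union of intervals $[v,\infty]$, each of probability at most $\epsilon$. ∎

### B. Facts about LQR

Let $(A,B)$ be controllable and $Q,R\succ0$. We use the sign convention $u_t=Kx_t$. Let $K_{\rm lqr}$ be the optimal gain and $A_{\rm lqr}=A+BK_{\rm lqr}$, and let $P_{\rm lqr}$ solve $P=I+A_{\rm lqr}PA_{\rm lqr}^\top$.

It is standard (see [4, Sec. II]) that $(P_{\rm lqr},K_{\rm lqr})$ is the unique solution of
$$
\begin{aligned}
\min_{P\succeq I,\;K}\quad&\operatorname{tr}(QP)+\operatorname{tr}(RKPK^\top)\\
\text{s.t.}\quad&P\succeq I+(A+BK)P(A+BK)^\top .
\end{aligned}\tag{1}
$$
Also, $RK_{\rm lqr}=-B^\top SA_{\rm lqr}$, where $S$ is the stabilizing solution of the Riccati equation.

## III. Regularized Direct Data-Driven LQR

As in [1], the data come from one trajectory of
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m.$$
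The inputs $u_t\sim\mathcal N(0,\sigma_u^2I)$, the noises $w_t\sim\mathcal N(0,\sigma_w^2I)$, and the square-integrable initial state are all independent, with $\sigma_u,\sigma_w>0$. We do not assume that $A$ is stable. Put $\nu=\sigma_w^2/\sigma_u^2$.

The matrices $X_0,U_0,W_0,X_1$ have columns $x_t,u_t,w_t,x_{t+1}$ for $0\le t<T$. Let $D_T=[X_0;U_0;X_1]$ be the vertical stack of the observed ones. We use the following consequence of Lemma 7 in [1].

**Lemma 2 ([1]).** There is $c_0>0$ such that $\mathbb P(\underline\sigma(D_T)\ge c_0\sqrt T)\to1$.

Call a triple $\theta=(P,K,F)$ *admissible* if $P$ is symmetric, $P\succeq I$, and $P\succeq I+FPF^\top$. A matrix $Y\in\mathbb R^{T\times n}$ defines the triple $\theta(Y)$ with
$$P=X_0Y,\qquad K=U_0YP^{-1},\qquad F=X_1YP^{-1}.$$
The error of the predicted closed loop is
$$F-(A+BK)=W_0YP^{-1}.\tag{2}$$

We study the program
$$
\begin{aligned}
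\min_Y\quad&\operatorname{tr}(QP)+\operatorname{tr}(RKPK^\top)+h_T(Y)\\
\text{s.t.}\quad&\theta(Y)\text{ is admissible}.
\end{aligned}\tag{3}
$$
By Schur complements, its feasible set and its first two terms are convex in $Y$. For $h_T=0$ it is the semidefinite program of [2], whose noise-free solution is
$$\theta_{\rm lqr}=(P_{\rm lqr},K_{\rm lqr},A_{\rm lqr}).$$
The RP program has $h_T(Y)=\eta\operatorname{tr}(YP^{-1}Y^\top)$.

An orthogonal change of input coordinates preserves the input distribution, so we take $R$ diagonal. Fix an input channel whose column $b$ of $B$ is nonzero, and number it first. Write
$$B=[b\;\;B'],\qquad U_0=[u;U_0'],\qquad K=[k;K'],\qquad r=R_{11}.$$
Let $Z=[X_0;U_0';X_1]$ be $D_T$ without the row $u$.

**Definition 1.** A regularizer with values in $\mathbb R\cup\{+\infty\}$ is *blind* if it is a Borel function of $(Y,Z)$. It is *weakly blind* if it is a Borel function of $(Y,Z,D_TD_T^\top)$. In both cases it may depend arbitrarily on $T,A,B,Q,R,\sigma_u,\sigma_w$. It is *convex* if it is convex in $Y$.

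Every norm of $Y$ or $YP^{-1}$ is blind, as is every penalty or constraint on $(P,F)$. The RP penalty is convex and blind for every schedule $\eta_T\ge0$. It is weakly blind if $\eta$ is computed from the Gram matrix.

Throughout, $Y^*$ is a minimizer of (3) with finite value, selected by a Borel function of the data, and $\theta_T=\theta(Y^*)$. If no minimizer is returned, events about $Y^*$ are deemed not to occur. Our positive results hold whichever minimizer is selected.

**Definition 2.** A sequence $(h_T)$ *attains* $\theta$ if $\theta_T\overset{p}{\to}\theta$. Its *success probability* at $\theta$ is
$$\lim_{\delta\downarrow0}\ \limsup_{T\to\infty}\ \mathbb P(\|\theta_T-\theta\|\le\delta).$$

## IV. Blind Regularization of DDD LQR

### A. Inconsistency and the attainable set

Let $\beta=\|b\|^2$ and $\gamma=\beta+\nu$. For any triple, define the row vectors
$$\omega=b^\top(F-A-BK),\qquad c=\frac{\beta k+\omega}{\gamma},\qquad d=\frac{\nu k-\omega}{\gamma}.\tag{4}$$
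Thus $\omega$ is the prediction error along $b$, and $k=c+d$. We will see that $c$ is the part of $k$ determined by $Y$ and $Z$, while $d$ comes from a residual that a blind regularizer cannot see.

**Theorem 1.** For every $T$ and every blind regularizer, the solution of (3) satisfies
$$\mathbb P\big(\|\omega\|_P<\min\{\nu,\beta\}\,\|k\|_P\big)\le\tfrac12 .$$
In particular, $\mathbb P\big(\|b^\top W_0Y^*\|<\min\{\nu,\beta\}\|k\|\big)\le\frac12$.

The purpose of regularization in [3] is to make $W_0Y^*$ small. Theorem 1 says that a blind regularizer cannot make it vanish while keeping $k$ away from zero. The next result identifies all possible limits.

**Theorem 2.** Let $\theta=(P,K,F)$ be admissible.

(a) If $\langle c,d\rangle_P\le0$, some blind sequence attains $\theta$. Otherwise, every weakly blind sequence has success probability at most $1/2$ at $\theta$.

(b) If $\langle k,d\rangle_P\le0$, some convex blind sequence attains $\theta$. Otherwise, every convex weakly blind sequence has success probability at most $1/2$ at $\theta$, and some convex blind sequence achieves $1/2$.

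Since $\langle k,d\rangle_P=\langle c,d\rangle_P+\|d\|_P^2$, the value $1/2$ is also achieved in (a).

**Corollary 1.** Suppose the first row $k_{\rm lqr}$ of $K_{\rm lqr}$ is nonzero. For every $\sigma_w>0$, the largest success probability of a weakly blind sequence at $\theta_{\rm lqr}$ is exactly $1/2$. Moreover, there is $\delta>0$ such that, for every weakly blind sequence and every $\epsilon_T\to0$,
$$\mathbb P\big(\|\theta_T-\theta_{\rm lqr}\|\le\delta,\ \|Y^*P^{-1}\|_F\le\epsilon_T\big)\to0.\tag{5}$$

If the regularizer uses only the states and the Gram matrix, any channel may be chosen, and $K_{\rm lqr}\ne0$ suffices. Indeed, by Section II-B, a nonzero row of $K_{\rm lqr}$ corresponds to a nonzero column of $B$.

**Remark 1.** For the RP program with $\eta>0$, we have $Y^*=D_T^\dagger D_TY^*$, since this projection preserves the triple and would otherwise reduce the penalty. Hence
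$$\|Y^*P^{-1}\|_F\le\|[I;K;F]\|_F/\underline\sigma(D_T).$$
By Lemma 2 and (5), its success probability at $\theta_{\rm lqr}$ is zero whenever $K_{\rm lqr}\neq0$, however $\eta$ is chosen from $T$ and the Gram matrix.

**Remark 2.** The constant in the first bound of Theorem 1 is exact for small $\nu$. Take $K=K_{\rm lqr}$ and $F=A_{\rm lqr}+\nu bk_{\rm lqr}/\beta$, which is Schur stable for small $\nu$. Let $P=I+FPF^\top$. Then $\omega=\nu k$ and $d=0$, so this triple is attainable.

### B. Proofs of Theorems 1 and 2 and Corollary 1

We first separate the row $u$ from the other data. Define
$$E=X_1-AX_0-B'U_0'=bu+W_0,\qquad \xi=u-\frac{b^\top E}{\gamma}=\frac{\nu u-b^\top W_0}{\gamma}.$$

**Lemma 3.** The row $\xi$ is independent of $Z$ and has i.i.d. $\mathcal N(0,s^2)$ entries, where $s^2=\sigma_w^2/\gamma$. Every feasible $Y$ satisfies
$$d=\xi YP^{-1},\qquad c=b^\top(F-A-B'K')/\gamma.\tag{6}$$
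Moreover, $\zeta_T:=\xi Z^\dagger\overset{p}{\to}0$.

*Proof.* The pairs consisting of an entry of $\xi$ and the corresponding column of $E$ are i.i.d. and jointly Gaussian. Their cross-covariance is $(\nu\sigma_u^2-\sigma_w^2)b^\top/\gamma=0$. Each entry of $\xi$ has variance $(\nu^2\sigma_u^2+\beta\sigma_w^2)/\gamma^2=s^2$. The matrix $Z$ is a function of $(x_0,U_0',E)$, so it is independent of $\xi$.

Equation (6) follows from (2) and (4). Finally, $\mathbb E[\|\zeta_T\|^2\mid Z]=s^2\|Z^\dagger\|_F^2$. This tends to zero in probability by Lemma 2, because $\underline\sigma(Z)\ge\underline\sigma(D_T)$. ∎

To treat both classes together, let $\Pi=0$ for blind regularizers and $\Pi=Z^\dagger Z$ for weakly blind ones. Put
$$\xi_\perp=\xi(I-\Pi),\qquad \hat d=\xi_\perp YP^{-1},\qquad \hat c=k-\hat d .$$
In the blind case, $(\hat c,\hat d)=(c,d)$. In both cases, since $ZYP^{-1}=[I;K';F]$,
$$\|\hat c-c\|=\|\hat d-d\|\le\|\zeta_T\|\,\|[I;K';F]\|.\tag{7}$$

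Let $\mathcal I=(Z,\xi\Pi,\|\xi_\perp\|)$. Given $\mathcal I$, the row $\xi_\perp$ is uniform on a centered sphere in a subspace of dimension $T'=T-\operatorname{rank}\Pi$.

The regularizer depends on the data only through $\mathcal I$. This is immediate in the blind case. In the weakly blind case, $\bar u:=u-\xi_\perp=b^\top E/\gamma+\xi\Pi$ is a function of $\mathcal I$ and lies in the row space of $Z$. Hence
$$uZ^\top=\bar uZ^\top,\qquad \|u\|^2=\|\bar u\|^2+\|\xi_\perp\|^2,$$
so $\mathcal I$ determines the Gram matrix.

Because $R$ is diagonal, (3) therefore amounts to minimizing
$$H(Y)+r\,\|\hat c+\xi_\perp YP^{-1}\|_P^2.\tag{8}$$
Here $H$ contains the constraint and all other cost terms. The quantities $H$, $P$, and $\hat c$ depend only on $(Y,\mathcal I)$. If $h_T$ is convex, so is $H$.

The *twin* of a data set is obtained by replacing $\xi_\perp$ with $-\xi_\perp$. This involution preserves $\mathcal I$ and the distribution of the data. Consequently, an event that never holds for both a data set and its twin has probability at most $1/2$.

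**Lemma 4.** For a blind or weakly blind regularizer, the solution of (3) satisfies the following.

(a) For every $T$, $\mathbb P(\langle\hat c,\hat d\rangle_P>0)\le1/2$.

(b) Let $T\ge2n+m$ and $\hat s^2=\|\xi_\perp\|^2/T'$, so that $\mathbb E\hat s^2=s^2$. For every $t>0$,
$$\mathbb P\big(\|k\|_P>\|\hat c\|_P+t\hat s\,\|Y^*P^{-1/2}\|_F\big)\le t^{-2}.$$

*Proof.* (a) Evaluate the same $Y^*$ on the twin. By (8), the objective changes by
$$r\|\hat c-\hat d\|_P^2-r\|\hat c+\hat d\|_P^2=-4r\langle\hat c,\hat d\rangle_P .$$
On the stated event, the twin therefore has a strictly smaller optimal value. This cannot be true of both members of a twin pair.

(b) Condition on $\mathcal I$. Let $V(\xi_\perp)$ be the value at the returned minimizer, with $V=-\infty$ if none is returned. Fix $\xi_\perp$ in the stated event, together with its solution $Y^*$. Let $\xi_\perp'$ be an independent draw from the same sphere. Then
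$$\mathbb E\|\xi_\perp'Y^*P^{-1}\|_P^2\le\hat s^2\|Y^*P^{-1/2}\|_F^2 .$$
By Markov's inequality and the triangle inequality, with probability at least $1-t^{-2}$,
$$\|\hat c+\xi_\perp'Y^*P^{-1}\|_P<\|k\|_P.$$
In that case $V(\xi_\perp')<V(\xi_\perp)$ by (8). Thus the stated event implies $\pi(V)\le t^{-2}$, and Lemma 1 applies. ∎

*Proof of Theorem 1.* From (4),
$$\gamma^2\langle c,d\rangle_P=\frac{\gamma^2}{4}\|k\|_P^2-\Big\|\omega-\frac{\nu-\beta}{2}k\Big\|_P^2.\tag{9}$$
Since $\min\{\nu,\beta\}+|\nu-\beta|/2=\gamma/2$, the inequality $\|\omega\|_P<\min\{\nu,\beta\}\|k\|_P$ makes (9) positive. Now apply Lemma 4(a) with $\Pi=0$. For the second claim, $P\succeq I$ gives $\|\omega\|_P\le\|b^\top W_0Y^*\|$ and $\|k\|\le\|k\|_P$. ∎

We prove the upper bounds of Theorem 2 in a form that will also serve in Section V.

**Lemma 5.** Let $\Theta$ be a compact set of admissible triples with a common pair $(P,K)$, and let $(h_T)$ be weakly blind. Assume either that

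(i) $\langle c,d\rangle_P>0$ on $\Theta$, or

(ii) each $h_T$ is convex and $\langle k,d\rangle_P>0$ on $\Theta$.

Then there is $\delta>0$ with $\limsup_T\mathbb P(\operatorname{dist}(\theta_T,\Theta)\le\delta)\le1/2$.

*Proof.* Let $\mathcal E=\{\operatorname{dist}(\theta_T,\Theta)\le\delta,\ \|\zeta_T\|\le\delta\}$. By Lemma 3, it suffices to show $\mathbb P(\mathcal E)\le1/2$ for some $\delta$ independent of $T$.

Under (i), compactness and (7) show that, for small $\delta$, the event $\mathcal E$ implies the event of Lemma 4(a).

Under (ii), compactness gives $\tau\in(0,1)$ and $\kappa>0$ such that
$$\|k-2\tau d\|_P^2\le\|k\|_P^2-\kappa\quad\text{on }\Theta.\tag{10}$$
Suppose $\mathcal E$ holds for both twins. Denote their input rows by $u_\pm=\bar u\pm\xi_\perp$ and their solutions by $Y_\pm$. Let $d_\pm$ be the values of $d$ at nearest points of $\Theta$ to their triples. By (7),
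$$X_0Y_\pm=P+O(\delta),\qquad u_\pm Y_\pm=kP+O(\delta),\qquad u_\mp Y_\pm=(k-2d_\pm)P+O(\delta).$$
The constants depend only on $\Theta$, the plant, and $\nu$.

Set $Y'_\pm=(1-\tau)Y_\pm+\tau Y_\mp$. Convexity gives
$$H(Y_+')+H(Y_-')\le H(Y_+)+H(Y_-).$$
Compare $Y_\pm$ with $Y_\pm'$ on the data set with row $u_\pm$, and add the two optimality inequalities. We obtain
$$2\|k\|_P^2\le\|k-2\tau d_-\|_P^2+\|k-2\tau d_+\|_P^2+O(\delta).$$
For small $\delta$ this contradicts (10). Hence $\mathcal E$ never holds for both twins. ∎

*Proof of Theorem 2.* Lemma 5 with $\Theta=\{\theta\}$ gives the upper bounds. We construct the matching regularizers in five steps. Below, $P,K,F,c,d$ refer to the target $\theta$.

**Step 1: Reduction to one variable.** By Lemma 2, we may assume that $Z$ has full row rank and $T\ge2n+m$. Let $M=[I;K';F]$. Our regularizers are infinite outside the family
$$Y(y)=(Z^\dagger M+yd)P,\qquad y\in\ker Z\subset\mathbb R^T.$$
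Every member has the target values of $(P,K',F)$ and is therefore feasible. By (6), its first gain row is $c_T+zd$, where
$$z=\xi y,\qquad c_T=c+\zeta_TM\overset{p}{\to}c.$$

If $d=0$, the indicator of the single point $Y(0)$ attains $\theta$. Assume now that $d\ne0$. On this family, the objective is, up to a constant,
$$\alpha(z-z_T)^2+h_T,\qquad \alpha=r\|d\|_P^2,$$
where
$$z_T=-\frac{\langle c_T,d\rangle_P}{\|d\|_P^2}\ \overset{p}{\to}\ z_*:=-\frac{\langle c,d\rangle_P}{\|d\|_P^2}.$$
We need the optimal $z$ to tend to $1$. The condition $\langle c,d\rangle_P\le0$ means $z_*\ge0$, and $\langle k,d\rangle_P\le0$ means $z_*\ge1$.

**Step 2: A convex regularizer for $z_*\ge1$.** Take the indicator of $\|y\|\le1/(s\sqrt T)$. Then $z$ ranges over $[-\rho_T,\rho_T]$, where
$$\rho_T=\frac{\|\xi(I-Z^\dagger Z)\|}{s\sqrt T}\overset{p}{\to}1.$$
The optimal $z$ is the projection of $z_T$ onto this interval, so it tends to $1$.

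**Step 3: A convex regularizer with success probability $1/2$ for $z_*<1$.** Choose a unit vector $v\in\ker Z$ as a Borel function of $Z$. Allow only $y=\lambda v$ with $\lambda>0$, and set
$$h_T=-2\alpha(1-z_*)\log\lambda .$$
By Lemma 3, $\xi v>0$ with probability $1/2$. On this event, the program minimizes
$$(z-z_T)^2-2(1-z_*)\log z$$
over $z>0$. The minimizer is the positive root of $z(z-z_T)=1-z_*$. It tends to $1$, because the limiting equation has roots $1$ and $z_*-1<0$.

**Step 4: A nonconvex regularizer for $0<z_*<1$.** In Step 3, allow every $\lambda\ne0$ and replace $\log\lambda$ by $\log|\lambda|$. Almost surely $\xi v\ne0$, so the program minimizes
$$(z-z_T)^2-2(1-z_*)\log|z|$$
over $z\ne0$. With probability tending to one, $z_T>0$. Each negative $z$ is then worse than $-z$, so the minimizer is the positive root from Step 3.

**Step 5: The boundary $z_*=0$.** Keep $K'$ and replace $P,k,F$ by
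$$P_\epsilon=(1+\epsilon)P,\qquad k_\epsilon=k-\epsilon^2d,\qquad F_\epsilon=F-\epsilon^2\gamma\,bd/\beta .$$
For small $\epsilon>0$ the new triple is admissible, since
$$P_\epsilon-F_\epsilon P_\epsilon F_\epsilon^\top\succeq(1+\epsilon)(1-O(\epsilon^2))I\succeq I.$$
Its vectors in (4) are $c-\epsilon^2d$ and $d$, so its value of $z_*$ is $\epsilon^2$. Step 4 attains it. Letting $\epsilon$ tend to zero sufficiently slowly with $T$ attains $\theta$.

All these regularizers depend on the data only through $Z$. ∎

*Proof of Corollary 1.* At $\theta_{\rm lqr}$ we have $\omega=0$, so
$$\langle c,d\rangle_P=\beta\nu\|k\|_P^2/\gamma^2>0.$$
Theorem 2 gives the first claim.

Also, $\|k\|_P-\|c\|_P=\nu\|k\|_P/\gamma>0$ at $\theta_{\rm lqr}$. By (7), $\|k\|_P-\|\hat c\|_P$ is bounded below by a positive constant when $\|\theta_T-\theta_{\rm lqr}\|$ and $\|\zeta_T\|$ are small. For fixed $t$, we have $t\hat s\epsilon_T\overset{p}{\to}0$. Lemma 4(b) therefore bounds the limit superior in (5) by $t^{-2}$. Let $t\to\infty$. ∎

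## V. Recovery of the Gain and Stabilization

### A. Sharp thresholds

A designer might accept a wrong prediction $F$ if the other outputs are right. We first require only that $X_0Y^*$ and $U_0Y^*$, the two matrices from which the gain is computed, tend to their noise-free values.

Assume $k_{\rm lqr}\ne0$. With $P=P_{\rm lqr}$, $k=k_{\rm lqr}$, and $g=b^\top A_{\rm lqr}$, define
$$\mu_\pm=\frac{\|g\|_P\|k\|_P\pm\langle g,k\rangle_P}{\|k\|_P^2}.$$
These nonnegative numbers depend only on $(A,B,Q,R)$.

**Theorem 3.** Assume $k_{\rm lqr}\ne0$. Some weakly blind sequence gives $(P,K)\overset{p}{\to}(P_{\rm lqr},K_{\rm lqr})$ if and only if
$$\frac{\mu_-}{\nu}+\frac{\mu_+}{\beta}\ge1.\tag{11}$$
Some convex weakly blind sequence does so if and only if $\nu\le\mu_-$.

When the relevant condition holds, the sequence can be taken blind. When it fails, $(P,K)$ lies in a sufficiently small neighborhood of $(P_{\rm lqr},K_{\rm lqr})$ with probability at most $1/2+o(1)$.

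For scalar plants, even stabilization has an exact threshold.

**Theorem 4.** Let $n=m=1$, $A=a$, $B=b\ne0$, and $a_{\rm crit}=1+2b^2\sigma_u^2/\sigma_w^2$.

(a) There is one convex blind sequence, independent of the plant and the variances, for which $\mathbb P(|a+bK|<1)\to1$ whenever $|a|<a_{\rm crit}$.

(b) If $|a|\ge a_{\rm crit}$, every blind regularizer has $\mathbb P(|a+bK|<1)\le1/2$ for every $T$. Some convex blind sequence achieves $1/2$ in the limit.

(c) If $|a|\ge a_{\rm crit}$, no weakly blind sequence has $\mathbb P(|a+bK|<1)\to1$. If $|a|>a_{\rm crit}$, this probability is at most $1/2+o(1)$, and for every $\epsilon_T\to0$,
$$\mathbb P\big(|a+bK|<1,\ \|Y^*\|/P\le\epsilon_T\big)\to0 .$$

By Remark 1, the last statement covers the RP program. Strictly above the threshold, its probability of stabilizing tends to zero for every positive weight chosen from $T$ and the Gram matrix.

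Failure of the gain alone also occurs in every dimension.

**Theorem 5.** Let $m=n$, $Q=R=I$, and $\nu>0$. There is a nonempty open set of plants on which $\|A_{\rm lqr}\|<1$, but
$$\mathbb P(\|A+BK\|\le1)\le\tfrac12$$
for every $T$ and every regularizer that depends on the data only through $(X_0,X_1)$. In particular, $K$ does not converge in probability to $K_{\rm lqr}$.

### B. Proofs of Theorems 3–5

*Proof of Theorem 3.* Write $(P,K)=(P_{\rm lqr},K_{\rm lqr})$. The admissible triples with this pair form the compact set
$$\Theta=\{(P,K,F):FPF^\top\preceq A_{\rm lqr}PA_{\rm lqr}^\top\}.$$
Admissibility is a closed condition and bounds $\|F\|^2$ by the norm of the Lyapunov matrix. Hence an admissible triple whose first two entries are close to $(P,K)$ is close to $\Theta$.

By Theorem 2 and Lemma 5, it remains to decide whether $\Theta$ contains a point with $\langle c,d\rangle_P\le0$ or, in the convex case, with $\langle k,d\rangle_P\le0$.

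On $\Theta$, the row $f=b^\top F$ ranges over exactly the ball $\|f\|_P\le\|g\|_P$. The constraint clearly puts $f$ in this ball, and the case $g=0$ is trivial. For $g\ne0$ and $f$ in the ball, take
$$F=A_{\rm lqr}Pg^\top f/\|g\|_P^2.$$
Then $b^\top F=f$, and the constraint holds because $Pg^\top gP\preceq\|g\|_P^2P$.

Since $\omega=f-g$,
$$\min_\Theta\gamma\langle k,d\rangle_P=\nu\|k\|_P^2+\langle g,k\rangle_P-\|g\|_P\|k\|_P=(\nu-\mu_-)\|k\|_P^2 .$$
This settles the convex case.

By (9), $\langle c,d\rangle_P>0$ on all of $\Theta$ if and only if
$$\Big\|g+\frac{\nu-\beta}{2}k\Big\|_P<\frac\gamma2\|k\|_P-\|g\|_P.\tag{12}$$
Squaring and simplifying gives $\nu\mu_++\beta\mu_-<\nu\beta$, which is the negation of (11). Conversely, that inequality implies $\mu_+<\beta$ and $\mu_-<\nu$. Then
$$2\|g\|_P/\|k\|_P=\mu_++\mu_-<\gamma,$$
so the right side of (12) is positive and the squaring is reversible. ∎

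*Proof of Theorem 4.* Let $\vartheta=b^2/\gamma\in(0,1)$, so that $a_{\rm crit}=(1+\vartheta)/(1-\vartheta)$. Every admissible triple has $|F|<1$ and $bc=\vartheta(F-a)$.

(a) Let $\hat a=X_1X_0^\top/(X_0X_0^\top)$. Almost surely $\sum_tx_t^2=\infty$, since otherwise the i.i.d. variables $x_{t+1}-ax_t$ would tend to zero. The martingale strong law then gives $\hat a\to a$. Put
$$F_T=-\operatorname{sgn}(\hat a)(1-1/T),\qquad P_T=1/(1-F_T^2),$$
and let $h_T$ be the indicator of the point $Z^\dagger[1;F_T]P_T$. This point is feasible with probability tending to one, by Lemma 2. By Lemma 3,
$$a+bK=(1-\vartheta)a+\vartheta F_T+o_p(1).$$
If $a=0$, its modulus is at most $\vartheta+o_p(1)$. Otherwise its modulus tends to $|(1-\vartheta)|a|-\vartheta|$, which is less than one for $|a|<a_{\rm crit}$.

(b) Assume $a\ge a_{\rm crit}$; the negative case is symmetric. Then $\Delta:=a-1-\vartheta(a+1)\ge0$. A stabilizing gain has $bk<-(a-1)$, whereas
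$$-\vartheta(a+1)<bc<-\vartheta(a-1).$$
Therefore stabilization implies
$$bc<-\vartheta(a-1)<0,\qquad bd<-\Delta-\vartheta(1+F)<0.\tag{13}$$
Thus $cd>0$, and Lemma 4(a) gives the bound. Step 3 of the proof of Theorem 2, with target $\theta_{\rm lqr}$, achieves $1/2$ in the limit.

(c) By (7), $|\hat c-c|=|\hat d-d|\le\sqrt2\|\zeta_T\|\overset{p}{\to}0$.

Suppose first that $\Delta>0$. Outside an event of vanishing probability, (13) shows that stabilization implies
$$\hat c\hat d>0,\qquad |k|-|\hat c|>\Delta/(2|b|).$$
Lemma 4(a) gives the bound $1/2+o(1)$. For the last claim, divide the inequality in Lemma 4(b) by $\sqrt P$. Since $t\hat s\epsilon_T\overset{p}{\to}0$, the limit superior of the probability is at most $t^{-2}$ for every $t$.

Now suppose $\Delta=0$, and write $\zeta_T=(\zeta_1,\zeta_2)$. Then $\hat d=d-\zeta_1-\zeta_2F$, so (13) gives
$$b\hat d<-(\vartheta+b\zeta_2)(1+F)-b(\zeta_1-\zeta_2).$$
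The event $\mathcal A=\{b(\zeta_1-\zeta_2)\ge0\}$ has probability at least $1/2$, by symmetry of $\xi$ given $Z$. On $\mathcal A$, for small $\|\zeta_T\|$, stabilization again implies $\hat c\hat d>0$.

With $\Pi=Z^\dagger Z$, twinning preserves $\zeta_T$ and hence $\mathcal A$. The proof of Lemma 4(a) therefore gives $\mathbb P(\mathcal A,\ \hat c\hat d>0)\le\mathbb P(\mathcal A)/2$. The probability of stabilization is thus at most $1-\mathbb P(\mathcal A)/2+o(1)\le3/4+o(1)$. ∎

*Proof of Theorem 5.* We reflect all input channels at once. Let
$$\Gamma=B^\top(BB^\top+\nu I)^{-1},\qquad \Xi=U_0-\Gamma(X_1-AX_0).$$
The cross-covariance of corresponding columns of $\Xi$ and $X_1-AX_0$ is
$$\sigma_u^2B^\top-\Gamma(\sigma_u^2BB^\top+\sigma_w^2I)=0.$$
So $\Xi$ is centered Gaussian and independent of the states.

For feasible $Y$, we have $K=C+\Xi YP^{-1}$ with $C=\Gamma(F-A)$. Replacing $\Xi$ by $-\Xi$ changes the objective by $-4\operatorname{tr}(CP(K-C)^\top)$. As in Lemma 4(a),
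$$\mathbb P\big(\operatorname{tr}(CP(K-C)^\top)>0\big)\le\tfrac12.\tag{14}$$

Suppose $\|A+BK\|\le1$, and put
$$N_1=P^{1/2}/\sqrt{\operatorname{tr}P},\qquad N_2=FN_1,\qquad N_3=(A+BK)N_1.$$
These lie in the compact set given by $\|N_1\|_F=1$ and $\|N_2\|_F,\|N_3\|_F\le1$. For invertible $B$, the trace in (14), divided by $\operatorname{tr}P$, is the Frobenius inner product
$$\big\langle\Gamma(N_2-AN_1),\ B^{-1}(N_3-AN_1)-\Gamma(N_2-AN_1)\big\rangle .$$

Take $B=I$ and $A=aI$, with $\vartheta=1/(1+\nu)$ and $a=5/(1-\vartheta)$. The inner product becomes
$$\vartheta\big\langle aN_1-N_2,\ (1-\vartheta)aN_1-N_3+\vartheta N_2\big\rangle\ge\vartheta\big((1-\vartheta)a^2-3a-2\big)>0 .$$
By compactness, positivity persists in a neighborhood of this plant. There, $\|A+BK\|\le1$ implies the event in (14).

At the chosen plant, $A_{\rm lqr}$ is a Schur stable multiple of $I$. By continuity of the LQR solution, $\|A_{\rm lqr}\|<1$ also holds nearby. ∎

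## VI. Examples

### A. The second-order plant of Zeng, Bako, and Ozay

The experiments in [1] use $Q=I$, $R=1$, and
$$A=\begin{bmatrix}0.8878&0.2232\\0.3491&0.3726\end{bmatrix},\qquad B=\begin{bmatrix}-0.6808\\0.3726\end{bmatrix}.$$
For these matrices, $\mu_-\approx0.12$ and $\mu_+/\beta\approx0.3$. The noisy RP experiments there have $\nu=1$, so the left side of (11) is about $0.4$. By Theorem 3, no weakly blind regularizer recovers both the gain and its Lyapunov matrix in that setting. This includes the schedule $\eta=10T$ tested in [1].

### B. A correct gain with a false prediction

Let $m=1$, and suppose that $f=b^\top A$ is not a multiple of $b^\top$. Choose $v$ with $b^\top v=1$ and $fv=0$, and set
$$F=vf,\qquad P=I+FF^\top.$$
Then $F^2=0$, so $(P,K,F)$ is admissible for every $K$. Also, $c=b^\top(F-A)/\gamma=0$.

By Theorem 2(a), a blind regularizer that knows the plant can make the gain converge to any prescribed value, including $K_{\rm lqr}$. An impossibility theorem for all plants and all blind regularizers must therefore concern more than the gain, as Corollary 1 does.

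### C. Non-Gaussian excitation

It is noted in [1] that the unregularized program also returns the zero gain for other continuous distributions. Corollary 1 has no such extension. The situation recalls the role of non-Gaussianity in the identifiability of errors-in-variables models [16].

**Theorem 6.** Keep the Gaussian noise, but let the input entries be i.i.d. centered Laplace with variance $\sigma_u^2$. Let $h_T$ be the indicator of $\|Y\|_1\le(\log T)^{-2/3}$. Then $\theta_T\overset{p}{\to}\theta_{\rm lqr}$ for every controllable plant and all $\sigma_u,\sigma_w>0$.

*Proof.* We have $\max_{t<T}\|w_t\|=O_p(\sqrt{\log T})$. By (2), uniformly over feasible $Y$ in the $\ell_1$ ball,
$$\|F-A-BK\|\le\max_{t<T}\|w_t\|\,\|Y\|_1=O_p((\log T)^{-1/6}).\tag{15}$$

Take $J_T$ from Lemma 6 in the Appendix, and fix $\epsilon>0$. With probability tending to one, the matrix
$$(1+\epsilon)J_T[I;K_{\rm lqr}]P_{\rm lqr}$$
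lies in the ball. Its triple is $((1+\epsilon)P_{\rm lqr},K_{\rm lqr},A_{\rm lqr}+o_p(1))$, which is admissible with probability tending to one.

The feasible set is then nonempty and compact, so a minimizer exists. Since $\epsilon$ is arbitrary, its cost is at most the optimal value of (1) plus $o_p(1)$.

Admissible triples of bounded cost form a compact set, because $Q,R\succ0$ and $P\succeq I$. Consider any sequence of such triples whose prediction error tends to zero and whose cost is asymptotically at most the value of (1). Every limit point solves (1) and has $F=A+BK$, so it equals $\theta_{\rm lqr}$. Together with (15), this proves the claim. ∎

## VII. Conclusion and Future Work

With Gaussian data, the inconsistency found in [1] extends to every regularizer that sees a channel used by the LQR gain only through the Gram matrix. No such program converges to the full noise-free solution, even if it knows the plant. We identified exactly the limits it can have, and derived sharp thresholds for recovering the gain with its Lyapunov matrix and for scalar stabilization. Two remedies remain: use the recorded inputs, as in [4], or change their distribution, as in Theorem 6. It is open which pairs of input and noise distributions admit a consistent blind regularizer, and at what rate it can converge.

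## Appendix

Rare large inputs give the input-state data a right inverse of small $\ell_1$ norm. We eliminate the state by the Cayley–Hamilton theorem, as in proofs of the fundamental lemma [17].

**Lemma 6.** Under the assumptions of Theorem 6, there is a constant $c_1$ such that, with probability tending to one, some $J_T\in\mathbb R^{T\times(n+m)}$ satisfies
$$[X_0;U_0]J_T=I,\qquad \|J_T\|_1\le c_1(\log T)^{-3/4}.$$

*Proof.* Let $\sum_{i=0}^n\chi_iz^i$ be the monic characteristic polynomial of $A$. By Cayley–Hamilton,
$$\sum_{i=0}^n\chi_ix_{t+i}=\sum_{j=0}^{n-1}q_j(A)(Bu_{t+j}+w_{t+j}),\qquad q_j(z)=\sum_{i>j}\chi_iz^{i-1-j}.$$
Let $\tilde u_t$ and $\tilde w_t$ stack the inputs and noises at times $t,\dots,t+n$. Then, for fixed matrices $M_u$ and $M_w$,
$$\sum_{i=0}^n\chi_i[x_{t+i};u_{t+i}]=M_u\tilde u_t+M_w\tilde w_t .$$

The matrix $M_u$ has full row rank. Indeed, $q_j$ is monic of degree $n-1-j$, so by controllability the first $n$ inputs can produce any state component. The last input affects only the input component, with coefficient one.

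Choose $v_1,\dots,v_{n+m}$ such that $M_uv_j$ is the $j$th unit vector, and put $L=(\log T)^{3/4}$. By the form of the Laplace density, there are $c_2,c_3>0$ such that the event
$$\|\tilde u_t-Lv_j\|\le1,\qquad \|\tilde w_t\|\le1$$
has probability at least $c_2e^{-c_3L}$. These events are independent across the $\lfloor T/(n+1)\rfloor$ disjoint time blocks. Since $Te^{-c_3L}\to\infty$, with probability tending to one every $j$ has such a block.

Let column $j$ of $J'$ equal $(\chi_0,\dots,\chi_n)^\top/L$ on that block and zero elsewhere. Then
$$[X_0;U_0]J'=I+O(1/L),\qquad \|J'\|_1=O(1/L),$$
with deterministic constants. For large $T$, take $J_T=J'([X_0;U_0]J')^{-1}$. ∎
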